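# Reflective versus reliable inductive inference of recursive functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A reliable learner never converges to a wrong program. A reflective learner decides in the limit whether its data can be extended to a function that it learns. We ask when these two kinds of self-assessment have the same power.

First, we prove that a class is consistently learnable from canonical example sequences with reflection in the limit iff it has a consistent learner and a reliable learner. For everywhere defined learners, one machine must have both properties, which is a strictly stronger demand. For arbitrary example sequences, the equivalence holds for finitely learnable classes and fails once one mind change is allowed.

Then, we complete the comparison for all forty of Grieser's reflective identification types. We also show that the reliable classes are exactly those covered by recursively enumerable families of reflective consistent learners, and that finite families do not suffice.

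*Keywords:* Inductive inference; Reflection; Reliability; Consistency; Self-assessment

## 1. Motivation and introduction

An inductive inference machine (IIM) reads examples of a recursive function and outputs programs. In Gold's model [1], it succeeds if these converge to a program for the function. Success is promised only on some class of targets, and a user will seldom know whether the function at hand lies in that class. So the machine itself should indicate when it is not to be trusted.

### 1.1. Two kinds of self-assessment

The classical proposal is *reliability*, due to Blum and Blum [2] and Minicozzi [3]. On a function that it does not learn, a reliable IIM changes its mind infinitely often. This model is well understood (cf. [4,5]). It is closed under recursively enumerable unions and can be characterized by running times. Refutable learning [6,7] asks in addition for an explicit signal of failure.

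Jantke [8] and Grieser [9,10] took another route. They call a finite sample *acceptable* if it extends to a function that the IIM learns. A *reflection* judges samples. Its verdicts must converge to acceptance on learned functions, and to rejection once the data are inacceptable. Depending on the temporary errors allowed, one obtains exact, pessimistic and optimistic reflection, and reflection in the limit.

Two characterizations are known. A class is reflectively learnable in the limit iff it lies in a learnable class for which every sample is acceptable [8,10]. A class is consistently learnable with exact or pessimistic reflection iff it has a learner that is consistent on all inputs [10]. In both cases, the learner can be chosen so that nothing ever has to be rejected. For consistent learning with optimistic reflection or reflection in the limit, rejections are really needed. Here [10] proves separations, but to our knowledge no characterization has been given.

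This suggests the following question. *Let a class be learnable in a given sense. Is it reflectively learnable in that sense precisely when it is reliably learnable?*

The definitions do not suggest so. Reliability concerns whole functions, whereas reflection concerns finite samples. A reliable IIM only has to signal failure infinitely often, whereas a reflection has to converge. Moreover, the reflective types just mentioned are not closed under finite unions [10].

### 1.2. Results and messages

For consistent learning from canonical sequences, the answer is nevertheless positive (Theorem 5):

$$\mathit{CONS}\text{-}\mathit{Refl}=\mathit{CONS}\cap\mathit{REL}.$$

The two learners on the right may be unrelated. Thus the largest reflective consistent type is determined by two classical notions, neither of which mentions competence.

For everywhere defined learners, reflection in the limit is possible iff a *single* IIM is both reliable and consistent on the class (Theorem 6). Two separate machines do not suffice, even if one of them learns finitely. They do not suffice for optimistic reflection either (Theorem 7).

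For arbitrary example sequences, reliability still characterizes consistent reflection among the finitely learnable classes (Theorem 8). It fails to do so for a class learnable with one mind change (Theorem 9). No other version of reliability repairs these failures, because our counterexamples exclude every property that is closed under unions (Corollary 2).

Finally, reliable learning is exactly the closure of reflective consistent learning under recursively enumerable unions (Theorem 10). Finite unions form an infinite hierarchy strictly below it (Theorem 11).

Section 2 recalls the learning models. Section 3 recalls reflection and provides two lemmas about it. Section 4 contains the results.

## 2. Inductive inference

We use standard recursion theory [11]. Let $\varphi$ be a Gödel numbering with Blum complexity measure $\Phi$, and let $\langle\cdot,\cdot\rangle$ be Cantor's pairing function. Recursive functions are total. We fix an injective recursive function $\mathrm{pad}$ with $\varphi_{\mathrm{pad}(i,k)}=\varphi_i$.

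A *representation* of $f$ is a sequence of examples $(x,f(x))$ in which every argument occurs. It is *canonical* if the arguments are $0,1,2,\dots$ in this order. A *segment* is a finite initial part of a representation, and $\diamond$ denotes concatenation of segments. Canonical segments are identified with strings of numbers. By $p^c$ we denote the longest string all of whose examples occur in the segment $p$.

The prefix of $f$ of length $n$ is $f|n$. We write $\sigma\sqsubseteq g$ if the string or partial function $g$ extends $\sigma$. A *tree* is a set of strings closed under prefixes, and a *path* is a function all of whose prefixes lie in the tree. Let $z_\sigma$ be a program for $\sigma0^\infty$, computed from $\sigma$. We put

$$\Phi_e(\sigma)=\max_{x<|\sigma|}\Phi_e(x)\quad\text{if }\sigma\sqsubseteq\varphi_e,$$

and $\Phi_e(\sigma)=\infty$ otherwise. The relation $\Phi_e(\sigma)\le t$ is decidable.

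An IIM is a partial recursive map from segments to programs. For convenience, all IIMs are defined on the empty segment. An IIM $M$ is *consistent on* $p$ if $M(p)$ is defined and $\varphi_{M(p)}(x)=y$ for all examples $(x,y)$ in $p$. A string $\rho$ is a *change point* of $M$ if it is empty, or if $M$ has different outputs on $\rho$ and on $\rho$ without its last entry.

**Definition 1** (cf. [1,5,10]). For an IIM $M$, we define the following sets of recursive functions.

1. $f\in\mathit{LIM}^{arb}(M)$ iff, on every representation of $f$, $M$ is always defined and converges to a program for $f$.
2. $f\in\mathit{CONS}^{arb}(M)$ iff, in addition to (1), $M$ is consistent on all segments for $f$.
3. $\mathit{R\text{-}CONS}^{arb}(M)$ is the same set, with $M$ required to be total.
4. $\mathit{T\text{-}CONS}^{arb}(M)$ is the same set, with $M$ required to be consistent on every segment.
5. For finite learning, $M$ comes with a recursive predicate $d$. Then $f\in\mathit{FIN}^{arb}(M)$ iff, in addition to (1), every segment $p$ for $f$ satisfies $d(p)=1\iff\varphi_{M(p)}=f$.

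The type $\mathcal{IT}^{arb}$ consists of all subclasses of the sets $\mathcal{IT}^{arb}(M)$. Omitting the superscript restricts everything to canonical representations.

We call $\mathit{FIN}$, $\mathit{R\text{-}CONS}$, $\mathit{CONS}$ and their versions for arbitrary sequences the six *basic types*.

**Definition 2** ([2,3]). A total IIM $N$ is *reliable* if, whenever it converges on the canonical representation of a recursive function $f$, the limit is a program for $f$. The type $\mathit{REL}$ consists of all subclasses of the sets $\mathit{LIM}(N)$ with $N$ reliable.

**Theorem 1** ([2,3], cf. [10, Theorem 1]).

1. *$\mathit{FIN}=\mathit{FIN}^{arb}$, and this type is contained in every basic type.*
2. *If $(N_k)$ is a recursive sequence of reliable IIMs, then $\bigcup_k\mathit{LIM}(N_k)\in\mathit{REL}$.*

An IIM that is consistent on all strings is reliable. So $\mathit{T\text{-}CONS}\subseteq\mathit{REL}$, and the class $\mathcal F$ of all functions $\sigma0^\infty$ belongs to $\mathit{REL}$.

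We need a consistent version of the familiar amalgamation of programs (cf. [12]).

**Lemma 1.** *Let $V$ be an IIM that is consistent wherever it is defined. There is an IIM $M_0$ with the following property. If, along a representation of $f$, $V$ is always defined and takes only finitely many values, then $M_0$ is always consistent along this representation and converges to a program for $f$.*

**Proof.** A state of $M_0$ consists of a segment $q$ and a finite set $S$ of programs, both initially empty. The hypothesis depends only on the state. On input $x$, it returns the value listed in $q$, if there is one. Otherwise it runs all $\varphi_i(x)$, $i\in S$, in parallel and returns the first result.

Let a new example $(x,y)$ complete the segment $p$, and compute $i=V(p)$. If $i\notin S$, pass to the state $(p,S\cup\{i\})$. If $i\in S$, the current hypothesis halts on $x$. Keep the state if the result is $y$. Otherwise the result came from some $j\in S$ with $\varphi_j(x)\ne y$, and we pass to $(p,S\setminus\{j\})$.

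By induction, all hypotheses are consistent. A removed program is never output by $V$ again, so each value of $V$ causes at most two changes of state. The last hypothesis is consistent with all examples of $f$. □

## 3. Reflective inductive inference

Fix a type $\mathcal{IT}$, for either kind of representation, and an IIM $M$. A segment is *acceptable* if it is a segment for a function in $\mathcal{IT}(M)$, and *inacceptable* otherwise.

**Definition 3** ([10]). A *reflection* for $M$ is a recursive map $R$ from segments to $\{0,1\}$ such that

1. $R$ converges to 1 on the representations of functions in $\mathcal{IT}(M)$, and
2. $R$ converges to 0 on those representations of recursive functions that have an inacceptable initial segment.

We say that $R$ *accepts* $p$ if $R(p)=1$, and *rejects* $p$ otherwise. $R$ is *optimistic* if it accepts all acceptable segments, *pessimistic* if it rejects all inacceptable ones, and *exact* if it does both.

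A class belongs to $\mathcal{IT}\text{-}\mathit{Refl}$ if it is contained in $\mathcal{IT}(M)$ for some $M$ that has a reflection. The types $\mathcal{IT}\text{-}\lambda\mathit{Refl}$ with $\lambda=o,p,e$ demand an optimistic, pessimistic or exact reflection, respectively. The empty prefix $\lambda=\varepsilon$ stands for unrestricted reflection, also called reflection in the limit.

Nothing is required of the limit of $R$ on a function that is not learned but has only acceptable segments. We will make essential use of this freedom.

**Theorem 2** ([8,10]). *For both kinds of representation and all $\lambda$, the following hold.*

1. *$\mathcal C\in\mathit{LIM}\text{-}\lambda\mathit{Refl}$ iff $\mathcal C$ is contained in a class in $\mathit{LIM}$ that contains an extension of every string. This type is not closed under finite unions.*
2. *$\mathit{T\text{-}CONS}\text{-}\lambda\mathit{Refl}=\mathit{T\text{-}CONS}$.*
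3. *If $\lambda\in\{e,p\}$, then $\mathit{CONS}\text{-}\lambda\mathit{Refl}=\mathit{R\text{-}CONS}\text{-}\lambda\mathit{Refl}=\mathit{T\text{-}CONS}$.*

The next lemma collects what the reflective basic types have in common.

**Lemma 2.** *Let $\mathcal{IT}$ be basic and $\mathcal C\in\mathcal{IT}\text{-}\lambda\mathit{Refl}$. There are an IIM $M$ and a recursive predicate $R$ on strings such that*

*(a) on every $f\in\mathcal C$, $M$ converges and $R$ converges to 1;*

*(b) if $R$ accepts infinitely many prefixes of a recursive function $f$, then $M$ is consistent on all prefixes of $f$.*

*Unless $\mathcal{IT}$ is $\mathit{CONS}$ or $\mathit{CONS}^{arb}$, $M$ can be chosen total. If $\lambda=o$, then $R$ accepts all prefixes of functions in $\mathcal C$.*

**Proof.** Restrict the given learner and its reflection to strings. Under the assumption of (b), all prefixes of $f$ are acceptable. This proves the lemma for the consistent types.

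A finite learner is replaced by the following total IIM. On $\tau$, take the shortest nonempty prefix with $d=1$ and run the learner on it for $|\tau|$ steps. Output the result if there is one, and $z_\tau$ in all other cases. This IIM converges on $\mathcal C$ and is consistent on all strings acceptable for the finite learner. □

Our examples are assembled from classes of the following kind.

**Definition 4.** A class $\mathcal K$ is *checkable* if there are a decidable tree $P$, a decidable set $A$ of pairwise incomparable strings, and a computable map $\alpha\mapsto e_\alpha$ such that

1. $\mathcal K$ is the set of recursive paths of $P$ that extend a member of $A$;
2. if $f\in\mathcal K$ extends $\alpha\in A$, then $f=\varphi_{e_\alpha}$;
3. every prefix of a recursive path of $P$ has an extension in $\mathcal K$.

**Lemma 3.** *A checkable class belongs to $\mathcal{IT}\text{-}o\mathit{Refl}$ for every basic type $\mathcal{IT}$. The learner and its reflection can be found effectively from the data of Definition 4.*

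**Proof.** If $p^c$ lies in $P$ and extends some $\alpha\in A$, put $M(p)=e_\alpha$ and $d(p)=1$. Otherwise let $M(p)$ be a program for the finite function given by $p$, and put $d(p)=0$. Then $M$ is total and $\mathcal{IT}(M)=\mathcal K$ for all six types.

Let $R$ accept $p$ iff $p^c\in P$. All acceptable segments are accepted. By (3), a recursive function with an inacceptable segment is not a path of $P$. So $R$ converges to 0 on its representations. □

## 4. Results

Table 1 compares each reflective type $\mathcal{IT}\text{-}\lambda\mathit{Refl}$ with $\mathcal{IT}\cap\mathit{REL}$. The symbols $\subset$ and $\supset$ denote proper inclusions. The last row is immediate from Theorem 2, since neither reflection nor reliability restricts these types.

| $\mathcal{IT}$ | in the limit | optimistic | pessimistic or exact |
|---|:-:|:-:|:-:|
| $\mathit{LIM}$, $\mathit{LIM}^{arb}$ | $\supset$ | $\supset$ | $\supset$ |
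| $\mathit{CONS}$ | $=$ | $\subset$ | $\subset$ |
| $\mathit{CONS}^{arb}$ | $\subset$ | $\subset$ | $\subset$ |
| $\mathit{R\text{-}CONS}$, $\mathit{R\text{-}CONS}^{arb}$ | $\subset$ | $\subset$ | $\subset$ |
| $\mathit{FIN}$, $\mathit{FIN}^{arb}$ | $\subset$ | $\subset$ | $\subset$ |
| $\mathit{T\text{-}CONS}$, $\mathit{T\text{-}CONS}^{arb}$ | $=$ | $=$ | $=$ |

Table 1. The relation of $\mathcal{IT}\text{-}\lambda\mathit{Refl}$ to $\mathcal{IT}\cap\mathit{REL}$.

Throughout, $r(p)$ denotes the number of initial segments of $p$ rejected by the predicate $R$ under discussion.

### 4.1. Learning in the limit

Without further requirements on the learner, the comparison follows from known facts.

**Theorem 3.** *$\mathit{REL}\subset\mathit{LIM}\text{-}\lambda\mathit{Refl}=\mathit{LIM}^{arb}\text{-}\lambda\mathit{Refl}$ for all $\lambda$.*

**Proof.** If $\mathcal C\in\mathit{REL}$, then $\mathcal C\cup\mathcal F\in\mathit{REL}$, and Theorem 2(1) applies. The inclusion is proper because only $\mathit{REL}$ is closed under finite unions. □

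### 4.2. Consistent learning

For the basic types, a padding argument reverses the inclusion.

**Theorem 4.** *$\mathcal{IT}\text{-}\mathit{Refl}\subseteq\mathit{REL}$ for every basic type $\mathcal{IT}$. The reliable IIM can be found effectively.*

**Proof.** Take $M$ and $R$ from Lemma 2. Given $\tau$, let $\rho$ be its longest prefix such that $M$ halts within $|\tau|$ steps on all nonempty prefixes of $\rho$. Put $N(\tau)=\mathrm{pad}(M(\rho),r(\tau))$. Then $N$ is total and converges on the given class.

Suppose that $N$ converges on a recursive function $f$. Then $r$ is bounded on $f$, so $M$ is consistent on all prefixes of $f$ by (b). Hence the length of $\rho$ tends to infinity, and the limit of $N$ computes arbitrarily long prefixes of $f$. □

We now come to the main result. Given a consistent learner $M$ and a reliable learner $N$, we accept when $M$ has been verified to be consistent up to the latest mind change of $N$. Two difficulties arise. This test may accept functions that only $N$ learns, so these have to be learned consistently as well. It may also oscillate. In that case we make all prefixes acceptable by learning additional functions of finite support. Adding such functions is Jantke's device (cf. [8,10]). Here they are attached only at verified change points, so that only finitely many of them interfere with any given target.

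**Theorem 5.** $\mathit{CONS}\text{-}\mathit{Refl}=\mathit{CONS}\cap\mathit{REL}$.

**Proof.** By Theorem 4, only the inclusion from right to left remains. Let $\mathcal C\subseteq\mathit{CONS}(M)\cap\mathit{LIM}(N)$ with $N$ reliable. Put

$$W=\{\sigma\mid M\text{ is consistent on every prefix of }\sigma\},$$

$$J=\{\sigma\in W\mid\sigma\text{ is a change point of }M\text{ or of }N\}.$$

$W$ is a recursively enumerable tree. Once a string is known to lie in $W$, we can decide which of its prefixes lie in $J$. Let $W_s$ be the part of $W$ enumerated within $s$ steps.

*The reflection.* $R$ accepts $\tau$ iff one of the following holds.

(R1) The longest change point of $N$ among the prefixes of $\tau$ lies in $W_{|\tau|}$.

(R2) $\tau=\sigma0^k$ for some $\sigma\in J\cap W_{|\tau|}$ and $k\ge0$.

*The learner.* Call a prefix $\rho$ of $\tau$ *visible in* $\tau$ if $\rho\in J$ and there is no shorter $\sigma\in J$ with $\tau=\sigma0^k$ for some $k$. Visibility is recursively enumerable. On input $\tau$, let $V$ search for a visible $\rho$ and a program

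$$i\in\{M(\rho),\,N(\rho),\,z_\rho\}\quad\text{with}\quad\tau\sqsubseteq\varphi_i,$$

and output the first $i$ found. Take $M_0$ from Lemma 1 and put

$$M'(\tau)=\mathrm{pad}(M_0(\tau),r(\tau)).$$

We first note that visibility does not hinder the search:

(∗) $V(\tau)$ is defined whenever $\tau$ has a prefix $\rho\in J$ such that one of $M(\rho),N(\rho),z_\rho$ computes an extension of $\tau$.

Indeed, if $\tau=\sigma0^k$ for some $\sigma\in J$, then the shortest such $\sigma$ is visible and $z_\sigma$ qualifies. Otherwise every prefix in $J$ is visible. In particular, $V$ is defined on every $\tau\in W$, since $M(\tau)=M(\rho)$ for the longest prefix $\rho\in J$.

*Claim 1. If $\sigma\in J$, then $\sigma0^\infty\in\mathit{CONS}(M')$.*

The prefixes of $\sigma$ lie in $W$, and (∗) applies to every $\sigma0^k$ through $z_\sigma$. So $V$ is always defined along $\sigma0^\infty$. No string longer than $\sigma$ is visible in any $\sigma0^k$, so $V$ takes only finitely many values. By (R2), $r$ is bounded. The claim follows from Lemma 1.

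*Claim 2. Let $f$ be recursive with only finitely many prefixes in $J$. If all change points of $N$ on $f$ lie in $W$, then $f\in\mathit{CONS}(M')$.*

These change points lie in $J$, so there is a last one, $\rho$. As $N$ is reliable, $N(\rho)$ is a program for $f$. The prefixes of $\rho$ lie in $W$, and (∗) applies to all longer prefixes of $f$ through $N(\rho)$. So $V$ is always defined along $f$. It takes only finitely many values, since each prefix in $J$ contributes at most three. By (R1), $r$ is bounded. Again the claim follows from Lemma 1.

Every $f\in\mathcal C$ satisfies the assumptions of Claim 2. Hence $\mathcal C\subseteq\mathit{CONS}(M')$.

It remains to verify that $R$ is a reflection for $M'$. If $M'$ converges on $f$, then $r$ is bounded, so $R$ converges to 1. For the second condition, let $R$ accept infinitely many prefixes of a recursive function $f$. We show that all prefixes of $f$ are acceptable.

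*Case 1: Infinitely many prefixes of $f$ lie in $J$.* Each of them is acceptable by Claim 1. Hence so is every prefix of $f$.

*Case 2: Only finitely many prefixes of $f$ lie in $J$.* If (R2) holds infinitely often, then one $\sigma$ is used infinitely often. So $f=\sigma0^\infty$, and $f$ is learned by Claim 1. Otherwise (R1) holds infinitely often. Then every change point of $N$ on $f$ is a prefix of a member of $W$, and thus lies in $W$. So $f$ is learned by Claim 2. □

The search performed by $V$ need not terminate. It can be avoided when $M$ and $N$ are the same machine.

**Theorem 6.** *$\mathcal C\in\mathit{R\text{-}CONS}\text{-}\mathit{Refl}$ iff $\mathcal C\subseteq\mathit{CONS}(M)$ for some reliable IIM $M$.*

**Proof.** For necessity, take a total $M$ and $R$ from Lemma 2. The IIM $\tau\mapsto\mathrm{pad}(M(\tau),r(\tau))$ is reliable by (b), and it learns $\mathcal C$ consistently by (a) and (b).

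For sufficiency, put $N=M$ and define $W$, $J$ and $R$ as in the previous proof. Replace $M_0$ by the following total IIM. If $\tau=\sigma0^k$ for some change point $\sigma$ of $M$, output $z_\sigma$ for the shortest such $\sigma$. Otherwise output $M(\tau)$. This IIM is consistent on $W$. Define $M'$ by padding as before. It suffices to check the two claims, where the bounds on $r$ are unchanged.

For Claim 1, choose the shortest $\sigma\in J$ that yields the given function $\sigma0^\infty$. All change points below $\sigma$ lie in $J$. Hence $M_0(\sigma0^k)=z_\sigma$ for all $k$.

For Claim 2, the last change point of $M$ on $f$ lies in $W$, and its hypothesis is correct. So all prefixes of $f$ lie in $W$. If $f=\sigma0^\infty$ for a change point $\sigma$, then Claim 1 applies. Otherwise $M_0$ eventually copies $M$. □

Theorem 5 can be restated in terms of complexity. By a characterization going back to [2] (cf. [5]), $\mathcal C\in\mathit{REL}$ iff there is a total effective operator $O$ such that every $f\in\mathcal C$ has a program $i$ with $\Phi_i(x)\le O(f)(x)$ for almost all $x$. So a consistently learnable class admits a reflective consistent learner exactly when its functions reveal, in this sense, bounds on their running times.

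### 4.3. Total, optimistic and finite learners

Next, we show that the conditions in Theorems 5 and 6 differ even on finitely learnable classes. Consider

$$\mathcal H=\{f\mid\Phi_{f(1)}(f|m)<f(m)\text{ for all }m\ge2\},$$

$$\mathcal Z=\{\alpha01^\infty\mid|\alpha|\ge2\text{ and }\alpha(x)>0\text{ for }2\le x<|\alpha|\}.$$

Both classes are checkable. For $\mathcal H$, take the tree of all strings that violate none of the inequalities, let $A$ consist of the strings of length 2, and put $e_\alpha=\alpha(1)$. For $\mathcal Z$, take the tree of prefixes of its members, and let $A$ consist of the strings $\alpha0$ from its definition.

Storing running times in function values is a standard tool, and so is forcing mind changes by offering two continuations (cf. [10,13]). Below we use two programs. One runs ahead to obtain the verdict of the reflection, while the other stays behind and can still deviate.

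**Theorem 7.** *The class $\mathcal C_1=\{f\in\mathcal H\cup\mathcal Z\mid\varphi_{f(0)}=f\}$ belongs to $\mathit{FIN}\cap\mathit{REL}$. For basic types $\mathcal{IT}$,*

1. *$\mathcal C_1\notin\mathcal{IT}\text{-}\mathit{Refl}$ unless $\mathcal{IT}$ is $\mathit{CONS}$ or $\mathit{CONS}^{arb}$;*
2. *$\mathcal C_1\notin\mathcal{IT}\text{-}o\mathit{Refl}$.*

**Proof.** The value $f(0)$ serves as a final hypothesis. Reliability follows from Lemma 3, Theorem 4 and Theorem 1(2).

For each assertion, assume the contrary and take $M$ and $R$ from Lemma 2. By the double recursion theorem, we define $\varphi_e$ and $\varphi_a$ in stages, using the indices $e$ and $a$. At the start of a stage, both functions have been defined exactly on the domain of a string $\sigma$ and agree with it. This string lies in the tree for $\mathcal H$. Initially $\sigma=(e,a)$. Each stage begins by computing $y=\Phi_a(\sigma)+1$, which is possible because the values in question have already been assigned.

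*Assertion 1.* Here $M$ is total. If $M(\sigma z)\ne M(\sigma)$ for some $z\in\{y,y+1\}$, extend both functions to $\sigma z$ and start the next stage.

Otherwise let $h=M(\sigma)$. Extend $\varphi_a$ alone, successively to

$$\tau_0=\sigma y,\qquad\tau_{s+1}=\tau_s\,(\Phi_a(\tau_s)+1).$$

After the extension to $\tau_s$, perform the following tests.

- If $\Phi_h(\sigma y)\le s$, define $\varphi_e=\sigma\,(y+1)\,01^\infty$ and stop the construction.
- Otherwise, if $R$ rejects $\tau_s$, extend $\varphi_e$ to $\tau_s$ and start the next stage.

If the construction stops, then $\varphi_e\in\mathcal C_1$. On its prefix $\sigma\,(y+1)$, $M$ outputs $h$, and $\varphi_h(|\sigma|)=y$. This contradicts (a) and (b).

If a stage runs forever, then $\varphi_a$ is total and $R$ accepts all $\tau_s$. By (b), $M$ is consistent on $\sigma y$. So $\Phi_h(\sigma y)$ is finite and the first test eventually succeeds, a contradiction.

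Hence there are infinitely many stages, and $\varphi_e=\varphi_a\in\mathcal C_1$. Each stage produces a new mind change of $M$ or a new rejection on this function. This contradicts (a).

*Assertion 2.* Now $M$ may be partial, but $R$ accepts all prefixes of functions in $\mathcal C_1$. In each stage, search in parallel for $z\in\{y,y+1\}$ with one of the following properties.

- $M(\sigma)$ and $M(\sigma z)$ are defined and different. Then extend both functions to $\sigma z$ and start the next stage.
- $R$ rejects some prefix of $\sigma z01^\infty$. Then define $\varphi_e=\sigma z01^\infty$ and stop.

The construction cannot stop, since $R$ would reject a prefix of $\varphi_e\in\mathcal C_1$. If a search never ends, then $R$ accepts all prefixes of both functions $\sigma z01^\infty$. By (b), $M$ is consistent on $\sigma$, $\sigma y$ and $\sigma\,(y+1)$. Its outputs on the last two strings differ, so the search succeeds after all. Thus there are infinitely many stages, and $M$ diverges on $\varphi_e\in\mathcal C_1$. □

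By Theorem 6, $\mathcal C_1$ has a total consistent learner and a reliable learner, but no learner with both properties. In [10], $\mathit{R\text{-}CONS}\text{-}\mathit{Refl}\subset\mathit{CONS}\text{-}\mathit{Refl}$ is witnessed by a class outside $\mathit{R\text{-}CONS}$. Theorems 5 and 7 show that self-assessment alone can force a learner to be partial.

### 4.4. Learning from arbitrary sequences

For finitely learnable classes, Theorem 5 does not depend on the order of the examples.

**Theorem 8.** *A class $\mathcal C\in\mathit{FIN}$ belongs to $\mathit{CONS}^{arb}\text{-}\mathit{Refl}$ iff it belongs to $\mathit{REL}$.*

**Proof.** Necessity is Theorem 4. Conversely, let $N$ be a reliable IIM for $\mathcal C\cup\mathcal F$. Run the finite learner with a time bound as in Lemma 2. Let $A$ be the decidable set of minimal strings $\alpha$ on which a final hypothesis $e_\alpha$ is obtained. Every $f\in\mathcal C$ extends some $\alpha\in A$ and equals $\varphi_{e_\alpha}$.

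For $\alpha\in A$, let $J_\alpha$ consist of $\alpha$ and all change points $\rho$ of $N$ with $\alpha\sqsubseteq\rho\sqsubseteq\varphi_{e_\alpha}$. These sets are uniformly recursively enumerable. Let $n_\rho$ be a program that agrees with $\rho$ on its domain and with $\varphi_{N(\rho)}$ elsewhere.

Given a segment $p$, put $\tau=p^c$. If $\tau$ extends no member of $A$, let $V(p)$ be a program for the finite function given by $p$, and let $R$ reject $p$. Suppose that $\tau$ extends $\alpha\in A$. Then $V$ searches among the programs $n_\rho$ and $z_\rho$, $\rho\in J_\alpha$, for one that is consistent with $p$. Further, $R$ accepts $p$ iff some prefix $\rho$ of $\tau$ is enumerated into $J_\alpha$ within $|\tau|$ steps and satisfies one of the following:

- $\tau=\rho0^k$ for some $k$;
- no prefix of $\tau$ longer than $\rho$ is a change point of $N$.

Take $M_0$ from Lemma 1 and put $M'(p)=\mathrm{pad}(M_0(p),r(p))$.

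Call a recursive function $f$ *good* if it has a prefix $\rho$ in some $J_\alpha$ such that $f=\rho0^\infty$ or $N$ has no later change point on $f$. All functions in $\mathcal C$ are good. We claim that every good $f$ lies in $\mathit{CONS}^{arb}(M')$.

In either case $N$ converges on $f$, and $z_\rho$ or $n_\rho$ computes $f$. So, along any representation of $f$, $V$ is always defined and $R$ converges to 1. If $J_\alpha$ is finite, then $V$ takes only finitely many values. If $J_\alpha$ is infinite, then $\varphi_{e_\alpha}$ is total and $N$ diverges on it. Hence it differs from $f$ at some argument $x$. Once $(x,f(x))$ has been read, no program $n_{\rho'}$ or $z_{\rho'}$ with $\rho'\in J_\alpha$ and $|\rho'|>x$ is consistent with the data. Again $V$ takes only finitely many values. Lemma 1 proves the claim.

By the padding, $R$ converges to 1 wherever $M'$ converges. Now let $R$ accept infinitely often along a representation of a recursive function $f$. If one witness $\rho$ is used infinitely often, then $f$ is good. Otherwise $f$ has arbitrarily long prefixes $\rho\in J_\alpha$, and each $\rho0^\infty$ is good. In both cases, all segments for $f$ are acceptable. □

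In general, the order does matter. If a function has only acceptable prefixes, then its samples with gaps are acceptable as well, and the learner must answer on them. The next proof exploits these answers. It shows that even the single-machine condition of Theorem 6 is insufficient for arbitrary sequences.

**Theorem 9.** *There is a class $\mathcal C_2\notin\mathit{CONS}^{arb}\text{-}\mathit{Refl}$ such that*

1. *$\mathcal C_2$ is contained in the union of two checkable classes and is learnable with at most one mind change;*
2. *$\mathcal C_2\subseteq\mathit{R\text{-}CONS}^{arb}(L)$ for a total IIM $L$ that is consistent on all canonical segments, and hence reliable.*

**Proof.** For all $i,j$, we define a partial recursive function $g_{i,j}$ in stages, regarding $\varphi_i$ as an IIM and $\varphi_j$ as a reflection. A stage starts with the string $\sigma$ defined so far and a segment $p$ that lists its examples in some order. Initially $\sigma=(i,j)$ and $p$ is canonical. Put $n=|\sigma|$ and $u=\sigma01^\infty$. The stage performs the following steps for $t=1,2,\dots$

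*Step $t$.* Let $c$ be the largest $m$ with $n<m\le t$ such that $\varphi_j$ rejects $u|m$ within $t$ steps. Put $c=n$ if there is none. Define $g_{i,j}(x)=1$ for $n<x\le c$, leaving $g_{i,j}(n)$ open.

Next, look for the least $x$ with $c<x\le t$ such that, within $t$ steps each, $\varphi_i(p)$ and $h=\varphi_i(p\diamond(x,1))$ are defined and $\varphi_h(x)=1$. If there is none, go to step $t+1$. Otherwise put $y=1$ if $h\ne\varphi_i(p)$, and $y=2$ if $h=\varphi_i(p)$. Extend $g_{i,j}$ to

$$\sigma'=\sigma\,t\,1^{x-n-1}\,y.$$

This respects all earlier assignments, since $c$ does not decrease with $t$. Let $p'$ be $p\diamond(x,y)$ followed by the remaining examples of $\sigma'$. Start the next stage with $\sigma'$ and $p'$.

The function $g_{i,j}$ is total iff there are infinitely many stages. Let $\mathcal G$ be the class of all total $g_{i,j}$. Let $\mathcal C_2$ consist of $\mathcal G$ and the functions $u$ of those stages that never end and in which $c$ is unbounded. Such a function $u$ agrees with $g_{i,j}$ on all arguments except $n$.

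*Assertion 1.* Let $P$ be the tree of all prefixes of strings with which a stage starts, for any $i,j$. It is decidable: if $\tau$ properly extends such a string $\sigma$, then $\tau(|\sigma|)$ states the step in which that stage has to end. We can check this, compute $\sigma'$, compare it with $\tau$, and continue. The paths of $P$ are exactly the functions in $\mathcal G$. So $\mathcal G$ is checkable, with $A$ the set of strings of length 2. Moreover, $\mathcal C_2\subseteq\mathcal G\cup\mathcal Z$. A learner can wait for $i$ and $j$, conjecture $g_{i,j}$, and change its mind once if the value 0 appears at an argument $x\ge2$.

*Assertion 2.* On a segment $q$, let $L$ output a fixed program for $g_{i,j}$ if $q^c\in P$, $q^c$ starts with $(i,j)$, and $q$ contains no example $(x,0)$ with $x\ge2$. Otherwise let $L$ output a program for the function that extends $q$ by ones, chosen to depend only on this function.

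Clearly, $L$ is consistent on all canonical segments and learns $\mathcal G$ consistently in any order. Consider one of the functions $u\in\mathcal C_2$. Before $(n,0)$ appears, both kinds of hypotheses are consistent with the data. Afterwards, $L$ extends its data by ones, and this converges to a program for $u$.

*$\mathcal C_2$ is not in $\mathit{CONS}^{arb}\text{-}\mathit{Refl}$.* Assume that $M=\varphi_i$ and $R=\varphi_j$ witness the contrary, and suppose that some stage for $i,j$ never ends. If $R$ rejects infinitely many prefixes of $u$, then $c$ is unbounded and $u\in\mathcal C_2$, which is impossible. So $c$ is bounded and $R$ converges to 1 on $u$. Hence all prefixes of $u$ are acceptable, and so are $p$ and $p\diamond(x,1)$ for all $x>n$. As $M$ is consistent on these segments, the stage ends after all.

Therefore $g_{i,j}\in\mathcal C_2$, and the segments $p$ build up a representation of it. In every stage, $M(p\diamond(x,y))\ne M(p)$. For $y=1$, this holds by the choice of $y$. For $y=2$, it follows from consistency, because $\varphi_{M(p)}(x)=1$. So $M$ diverges on this representation, a contradiction. □

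**Corollary 1.** *All relations in Table 1 hold.*

**Proof.** The first row is Theorem 3. For the basic types, the inclusions follow from Theorem 4, and the equality is Theorem 5. The class $\mathcal C_2$ shows properness in the row for $\mathit{CONS}^{arb}$. The class $\mathcal C_1$ shows it in all other cases, where Theorem 2(3) is used for $\mathit{CONS}\text{-}p\mathit{Refl}$. □

### 4.5. Unions

One might hope to obtain more equalities by replacing $\mathit{REL}$ with another notion of reliability or refutability. This is impossible for any notion that is closed under unions.

**Corollary 2.** *Let $\mathcal{IT}$ be basic and $\lambda\in\{o,\varepsilon\}$. There is a family $\mathcal X$ of classes, closed under finite unions, with $\mathcal{IT}\text{-}\lambda\mathit{Refl}=\mathcal{IT}\cap\mathcal X$ iff $\mathcal{IT}=\mathit{CONS}$ and $\lambda=\varepsilon$.*

**Proof.** In the latter case, take $\mathcal X=\mathit{REL}$. In each of the other eleven cases, $\mathcal C_1$ or $\mathcal C_2$ lies in $\mathcal{IT}\setminus\mathcal{IT}\text{-}\lambda\mathit{Refl}$. By Lemma 3, it is a union of two classes in $\mathcal{IT}\text{-}\lambda\mathit{Refl}$, so it would also lie in $\mathcal X$. □

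This explains the non-closure results of [10, Theorem 10] more precisely. A union of two classes in $\mathit{CONS}\text{-}\mathit{Refl}$ can leave this type only by ceasing to be consistently learnable. For the other eleven types, a union can remain learnable in the required sense and lose only its self-assessment.

Under recursively enumerable unions, all twelve types have the same closure.

**Theorem 10.** *Let $\mathcal{IT}$ be basic and $\lambda\in\{o,\varepsilon\}$. Then $\mathcal C\in\mathit{REL}$ iff there is a recursive sequence of IIMs $M_k$, given with $\lambda$-reflections and, for finite learning, with decision predicates, such that $\mathcal C\subseteq\bigcup_k\mathcal{IT}(M_k)$.*

**Proof.** Sufficiency follows from Theorem 4 and Theorem 1(2).

Conversely, let $N$ be reliable. For a nonempty string $\sigma$, let $P_\sigma$ be the tree of all strings that are comparable with $\sigma$ and have no change point of $N$ longer than $\sigma$ among their prefixes. By reliability, every recursive path of $P_\sigma$ equals $\varphi_{N(\sigma)}$. So the recursive paths form a checkable class, with $A=\{\sigma\}$, uniformly in $\sigma$. These classes cover $\mathit{LIM}(N)$, and Lemma 3 applies. □

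Infinitely many learners are needed in Theorem 10, even if reflection is not demanded of them.

**Theorem 11.** *For every $n\ge1$, some union of $n+1$ checkable classes is not a union of $n$ classes in $\mathit{CONS}$. Moreover, some class in $\mathit{REL}$ is not a finite union of classes in $\mathit{CONS}$.*

**Proof.** Call $k$ the *tag* of the value $\langle k,v\rangle$. For $k\ge1$, let $\mathcal S_k$ consist of all $f$ that take a value with tag $k$ and satisfy the following condition: if $f(x)=\langle k,e\rangle$ is the first such value, then $\Phi_e(f|m)\le f(m)$ for all $m>x$.

Every string $\sigma$ without tag $k$ has an extension in $\mathcal S_k$. Indeed, by the recursion theorem, let $\varphi_e$ start with $\sigma\langle k,e\rangle$ and continue each part $\tau$ already defined by $\langle0,\Phi_e(\tau)\rangle$. It follows that $\mathcal S_k$ is checkable, uniformly in $k$. The tree consists of the strings that violate no inequality, and $A$ consists of the strings that end with their first value of tag $k$. By Lemma 3 and Theorem 10, $\bigcup_k\mathcal S_k\in\mathit{REL}$.

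Both assertions now follow from a claim, which we prove by induction on $n\ge0$.

*Claim. Let $\sigma$ contain no tag in $\{1,\dots,n+1\}$. For any IIMs $M_1,\dots,M_n$, some function in $\mathcal S_1\cup\dots\cup\mathcal S_{n+1}$ extends $\sigma$ and lies in no $\mathit{CONS}(M_j)$.*

The case $n=0$ was shown above. Let $n\ge1$, and suppose that the claim fails for $\sigma$ and $M_1,\dots,M_n$. Let $\tau$ be any extension of $\sigma$ without a tag in $\{1,\dots,n\}$, and let $1\le j\le n$. By induction, some function in $\mathcal S_1\cup\dots\cup\mathcal S_n$ extends $\tau$ and is consistently learned by none of the machines other than $M_j$. It must then lie in $\mathit{CONS}(M_j)$. So every $M_j$ is consistent on every such $\tau$.

By the recursion theorem, let $\varphi_e$ start with $\sigma\langle n+1,e\rangle$ and proceed in rounds, with $j$ running cyclically through $1,\dots,n$. Given the part $\tau$ already defined, put $v=\Phi_e(\tau)$. By consistency, $M_j$ has different outputs on $\tau\langle0,v\rangle$ and $\tau\langle0,v+1\rangle$. Continue with one of these strings on which the output differs from $M_j(\tau)$.

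Then $\varphi_e$ extends $\sigma$ and lies in $\mathcal S_{n+1}$, and no $M_j$ converges on it. This contradicts our supposition. □
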